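# Rescaled Superiority Distributions Need Not Converge: Universal Examples and a Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The superiority distribution of Wiltzer et al. extends the advantage to distributional reinforcement learning. Divided by the square root of the decision timestep, it forms a tight family, and its inventors asked whether all of its subsequential limits agree. We show that they need not. We build one two-dimensional Markov decision process (MDP), with constant coefficients and a smooth reward, whose set of limits at every state is as large as its noise and singular mass allow. In this MDP, no normalization produces a nondegenerate limit, and quantile-greedy actions switch infinitely often as the decision frequency grows. Such an MDP exists in a Denjoy–Carleman class exactly when the class is not quasianalytic. For quasianalytic MDPs, including analytic ones, the limit always exists, but it is trivial unless the policy's return is deterministic. Finally, we give one $C^1$ MDP in which, for every rescaling exponent in $(1/2,1)$, every centered distribution is a subsequential limit.

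## 1 Introduction

An agent that controls a diffusion and revises its action every $h$ units of time changes its expected return by $O(h)$ with each decision. Advantage-based methods divide this change by $h$ [2, 17]. In smooth problems the quotient converges as $h\downarrow0$ [9], so agents at different high frequencies have nearly the same learning target.

Wiltzer et al. [18] began the corresponding theory for return distributions. They proved that one decision moves the return distribution by $O(h^{1/2})$ in Wasserstein distance, and they gave an MDP attaining this rate. They then defined the *superiority*, a distribution recording that movement, and proposed learning it after division by $h^{1/2}$. Their bound yields subsequential limits for this rescaled superiority. They left open whether the limit is unique [18, Remark B.6].

We settle this question and determine how much regularity is needed to improve their tightness result to convergence. We make four contributions.

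**A Decomposition of the Superiority.** First, we show that the rescaled superiority splits asymptotically along the Lebesgue decomposition of the return distribution. The absolutely continuous part contributes a point mass at zero, and atoms contribute Gaussian mixtures. Only the singular continuous part can prevent convergence.

**A Universal Smooth MDP.** Second, we identify a set containing all possible limits when an action adds Gaussian noise to the return. We construct a single smooth MDP that realizes this entire set, at every state and time.

**A Sharp Threshold.** Third, we prove that convergence holds for all time-homogeneous, finite-horizon Lipschitz MDPs in a Denjoy–Carleman class if and only if the class is quasianalytic. Analyticity suffices, while no Gevrey condition of order greater than one does.

**Failure of Every Intermediate Rescaling.** Fourth, we construct one $C^1$ MDP in which every rescaling between $h^{1/2}$ and $h$ has all centered distributions as limit points.

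## 2 Setting

**Notation:** We write $\mathcal P_1$ for the probability measures on $\mathbb R$ with finite first moment, and $W_p$ for the Wasserstein distances, $1\le p<\infty$. The CDF and quantile function of $\mu$ are $F_\mu$ and $F_\mu^{-1}$. The variable $N$ is standard Gaussian and independent of everything else, and $\Phi$ is its CDF. For $\mu,\nu\in\mathcal P_1$, set
$$\nu\ominus\mu:=(F_\nu^{-1}-F_\mu^{-1})_\#\,\mathcal U(0,1).$$

### 2.1 MDPs and Superiority Distributions

We use the model of [18], with state space $\mathbb R^n$, horizon $T<\infty$, discount $\gamma\in(0,1]$, and time-independent data. Action $a$ has drift $b(\cdot,a)$ and diffusion $\sigma(\cdot,a)$. A policy $\pi$ induces
$$dX_s=b^\pi(X_s)\,ds+\sigma^\pi(X_s)\,dB_s,$$
where $b^\pi$ and $\sigma^\pi(\sigma^\pi)^\top$ are the $\pi$-averages of $b$ and $\sigma\sigma^\top$. The return from $X_t=x$ is
$$G=\int_t^T\gamma^{s-t}r(X_s)\,ds+\gamma^{T-t}f(X_T),$$
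and its law is $\eta=\eta(t,x)$. If the agent plays $a$ on $[t,t+h)$ and then follows $\pi$, the return has law $\zeta_h=\zeta_h(t,x,a)$. We always take $t<T$ and $0<h<T-t$.

**Definition 2.1.** An MDP, together with its policy, is *regular* if $b(\cdot,a)$, $\sigma(\cdot,a)$, $b^\pi$, $\sigma^\pi$, $r$, and $f$ are Lipschitz and $C^1$, with Lipschitz and linear growth constants uniform in $a$.

The *superiority distribution* is $\psi_h:=\zeta_h\ominus\eta$ [18, Definition 4.4]. It is the law, under $\mathcal U(0,1)$, of the possibly nonmonotone function
$$D_h:=F^{-1}_{\zeta_h}-F^{-1}_\eta .$$
Its $p$th absolute moment is $W_p(\zeta_h,\eta)^p$. The *$q$-rescaled superiority* $\psi_{h;q}$ is the law of $h^{-q}D_h$. We study the closed set
$$\mathrm{Lim}_q(t,x,a):=\{\nu\in\mathcal P_1:\ W_1(\psi_{h_j;q},\nu)\to0\text{ for some }h_j\downarrow0\}.$$

By [18, Theorem 3.7], $W_p(\zeta_h,\eta)=O(h^{1/2})$ for every $p$. For $q=1/2$, therefore, weak convergence and convergence in each $W_p$ are equivalent. The *$W_p$ action gap* is $\min_{a\ne a'}W_p(\zeta_h(t,x,a),\zeta_h(t,x,a'))$.

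### 2.2 Regularity Classes

A *weight* is a log-convex sequence $1=M_0\le M_1\le\cdots$ with $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions $g$ that satisfy, on each compact set and for some $C$,
$$|\partial^\alpha g|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.$$
The weight is *quasianalytic* if
$$\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty.$$
The choice $M_k=1$ gives the analytic functions. The Gevrey weights $M_k=(k!)^\theta$, $\theta>0$, are not quasianalytic.

A regular MDP is *of class $C^M$* if the functions in Definition 2.1 belong to $C^M$. For $g:\mathbb R\to\mathbb R$, we put $\|g\|_M:=\sup_{k\ge0}\|g^{(k)}\|_\infty/(k!M_k)$.

## 3 When the Rescaled Superiority Converges

This section isolates the only obstruction to convergence and shows that quasianalyticity removes it. All proofs appear in Appendix B.

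Fix $(t,x,a)$ in a regular MDP. Let $\nabla G$ be the mean-square gradient of the return in the initial state, and set
$$\Sigma:=|\sigma(x,a)^\top\nabla G|.$$
Let $w_{\rm ac}$, $w_{\rm pp}$, and $w_{\rm sc}$ be the masses of the absolutely continuous, atomic, and singular continuous parts of $\eta$. Let $E_{\rm pp}$ be its set of atoms.

**Theorem 3.1.** *In a regular MDP, there are $\kappa_h\in\mathcal P_1$ such that, as $h\downarrow0$,*
$$W_1\Big(\psi_{h;1/2},\ w_{\rm ac}\delta_0+w_{\rm pp}\,\mathrm{law}(\Sigma N\mid G\in E_{\rm pp})+w_{\rm sc}\kappa_h\Big)\to0,$$
*where terms of weight zero are omitted. In particular, $\psi_{h;1/2}$ converges if $w_{\rm sc}=0$.*

**Theorem 3.2.** *Let $M$ be quasianalytic. In an MDP of class $C^M$, exactly one of the following holds at each $(t,x)$.*

1. *The return is deterministic, and $\psi_{h;1/2}\to\mathrm{law}(\Sigma N)$ for every action.*
2. *The return has a density, and $\psi_{h;1/2}\to\delta_0$ for every action. Hence every $W_p$ action gap is $o(h^{1/2})$.*

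Neither theorem assumes ellipticity or a bracket condition. The MDP used in [18, Theorem 3.6] to attain the rate $h^{1/2}$ has a deterministic return under its policy. Theorem 3.2 shows that every analytic example must share this feature.

## 4 Universal Superiority Distributions

In this section, we show that convergence can fail as badly as possible. Our examples belong to one family. Given a Lipschitz $C^1$ function $g$, let $\mathcal E_g$ be the regular MDP on $\mathbb R^2$ with actions $\{0,1\}$ and
$$b=0,\qquad\sigma(x,a)=\mathrm{diag}(1,a),\qquad r=0,\qquad\gamma=1,\qquad f(x)=g(x_1)+x_2,$$
under the policy that always plays $0$. Then
$$\eta=\mathrm{law}\big(x_2+g(x_1+\sqrt{T-t}\,N)\big),\qquad\zeta_h(t,x,0)=\eta,\qquad\zeta_h(t,x,1)=\eta*\mathcal N(0,h).$$
In $\mathcal E_g$, the symbols $\psi_h$, $D_h$, and $\mathrm{Lim}_q$ refer to action $1$.

### 4.1 The Square-Root Rescaling

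Define
$$\mathsf S(\mu):=(\mu*\mathcal N(0,1))\ominus\mu,$$
and let $\mathcal K$ be the $W_1$-closure of $\{\mathsf S(\mu):\mu\in\mathcal P_1\}$. This set collects the superiorities that unit Gaussian noise can produce from any return distribution.

**Proposition 4.1.**

1. *The set $\mathcal K$ is compact and convex, and it contains $\mathcal N(0,v)$ for $0\le v\le1$. Dilations of its elements are $W_1$-dense among the centered laws in $\mathcal P_1$.*
2. *In any $\mathcal E_g$, if the singular part of $\eta$ has mass $w$, then $\mathrm{Lim}_{1/2}\subset(1-w)\delta_0+w\mathcal K$.*

Our main theorem gives equality in this inclusion for one smooth reward, at all states at once.

**Theorem 4.2.** *Let $M$ be a weight that is not quasianalytic, and let $\delta\in(0,1)$. There is a $1$-periodic $g$ with $\|g\|_M\le\delta$ such that the following hold in $\mathcal E_g$ at every $(t,x)$. The singular part of $\eta$ has mass $w>0$, with $w\ge1-\delta(1+(T-t)^{-1/2})$, and:*

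1. *Every admissible limit occurs:*
$$\mathrm{Lim}_{1/2}=(1-w)\delta_0+w\mathcal K.$$
2. *There are no $c(h)>0$ and $m(h)\in\mathbb R$ for which the law of $(D_h-m(h))/c(h)$ converges weakly to a law other than a point mass.*
3. *For a set of levels $\tau\in(0,1)$ of Lebesgue measure at least $w$,*
$$\liminf_{h\downarrow0}\frac{D_h(\tau)}{\sqrt h}=-\infty\qquad\text{and}\qquad\limsup_{h\downarrow0}\frac{D_h(\tau)}{\sqrt h}=+\infty .$$

By part 1, the $W_p$ action gap divided by $h^{1/2}$ has lower limit $0$ and upper limit $(w\,\mathbf E|N|^p)^{1/p}$. Thus the rescaling preserves the gap along some frequencies and loses it along others.

Part 3 concerns decisions. The $\tau$-quantile is a distortion risk measure in the sense of [18], and the sign of $D_h(\tau)$ determines which action it prefers. That preference reverses infinitely often. Giving action $1$ a constant drift $(0,A)$ only adds $Ah$ to $D_h$. The reversals therefore persist when the rescaled advantage equals any prescribed constant $A$.

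Theorems 3.2 and 4.2 together give the threshold.

**Corollary 4.3.** *For a weight $M$, the following are equivalent.*

1. *$M$ is quasianalytic.*
2. *In every MDP of class $C^M$, $\psi_{h;1/2}$ converges at every $(t,x,a)$.*
3. *Every MDP of class $C^M$ has at least one $(t,x)$ at which $\psi_{h;1/2}$ converges for all actions.*

### 4.2 Other Rescalings

When the return has a density, Theorem 3.1 shows that division by $h^{1/2}$ is too weak. It is natural to try a larger exponent, perhaps chosen to suit the MDP. One example defeats all intermediate choices.

**Theorem 4.4.** *There is a bi-Lipschitz $C^1$ function $g$ such that, in $\mathcal E_g$, for every $(t,x)$ and every $q\in(1/2,1)$,*
$$\mathrm{Lim}_q=\Big\{\nu\in\mathcal P_1:\int z\,\nu(dz)=0\Big\}.$$
*No $\mathcal E_g$ has this limit set for an exponent outside $(1/2,1)$.*

**Remark 4.5.** The bound $o(h^{1/2})$ in Theorem 3.2 cannot be replaced by a better power valid for all analytic MDPs. Take $g=\sin^{2k}$ and $x_2=0$. Then $\eta$ has a density, is supported on $[0,1]$, and satisfies $\eta([0,\sqrt h])\gtrsim h^{1/(4k)}$. Also $\zeta_h((-\infty,-\sqrt h])\ge\Phi(-2)\,\eta([0,\sqrt h])$. All of this mass must move at least $\sqrt h$, so $W_p(\zeta_h,\eta)\gtrsim h^{1/2+1/(4kp)}$.

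## 5 Related Work

Rescaled advantages are due to Baird [2], and their small-timestep limits are studied in [17, 9]. Continuous-time return distributions are characterized in [19]. The superiority, its $h^{1/2}$ bounds, and the question answered here come from [18].

The closest work in optimal transport is by Aussedat [1], who compares a measure on the line with the average of its two translates by $\pm\varepsilon$. That work characterizes, through porosity, when the Wasserstein distance is asymptotic to $\varepsilon$ along a sequence. It also notes that the distance is $o(\varepsilon)$ for absolutely continuous measures, and it analyzes Cantor measures. The dependence of the displacement's size on singular structure is therefore already present there. Our results concern the displacement's whole law, its realization by smooth MDPs, and the regularity needed for convergence.

Placing every target from a countable dense set at widely separated scales is a classical device. It underlies Marcinkiewicz's universal primitives [13] and O'Neil's measure with all possible tangent measures [16]. We also use one-dimensional potentials, familiar from Skorokhod embedding [5].

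Finally, the link between analyticity and absolute continuity of Wiener functionals goes back to Kusuoka [12], and we do not claim that principle as new. Our proof for quasianalytic returns adapts the bracket argument from the probabilistic proof of Hörmander's theorem [15, §2.3].

## 6 Conclusion

The tightness result of [18] cannot be improved to convergence for smooth MDPs, and changing the normalization does not produce a nondegenerate limit. On the Denjoy–Carleman scale, quasianalyticity is exactly the missing hypothesis. Under that hypothesis, the square-root rescaling retains information only at states with deterministic returns. Our results assume a finite horizon. Whether a similar threshold exists for discounted infinite-horizon problems remains open.

## Appendix A: Background Results

We use the following published results.

**(F1)** The class $C^M$ contains the analytic functions and is closed under sums, products, derivatives, and composition. The flow of a $C^M$ vector field is $C^M$ jointly in time and initial point. If $M$ is quasianalytic, a $C^M$ function on an interval that vanishes to infinite order at one point vanishes identically [10, §§2.1–2.2].

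**(F2)** If an SDE has Lipschitz $C^1$ coefficients, its solution is mean-square differentiable in its initial point [6, Chapter 5, §5].

For the next two results, let $V_0,\dots,V_n$ be smooth, compactly supported vector fields, and let
$$dZ_s=V_0(Z_s)\,ds+\sum_{i=1}^nV_i(Z_s)\circ dB^i_s,\qquad Z_0=z_0.\tag{A.1}$$

**(F3)** For $L>0$, the map $\varphi:z_0\mapsto Z_L$ is almost surely a diffeomorphism. Let $\varphi_k$ be the maps obtained by replacing $B$ with its dyadic polygonal approximations. Along a subsequence, almost surely, $\varphi_k\to\varphi$ and $\varphi_k^{-1}\to\varphi^{-1}$ locally uniformly [8, Chapter V, §2; 11, §5.7].

**(F4)** Let $J_s$ be the Jacobian of $Z_s$ in $z_0$. For smooth $\phi$, the Malliavin derivative of $\phi(Z_L)$ is
$$\mathrm D^i_s\phi(Z_L)=\nabla\phi(Z_L)^\top J_LJ_s^{-1}V_i(Z_s),\qquad s\le L$$
[15, §§2.2–2.3]. If $E$ is a Lebesgue-null Borel set, this derivative vanishes almost surely on $\{\phi(Z_L)\in E\}$ [4, Theorem I.7.1.1].

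**(F5)** If $\mu$ and $\nu$ are mutually singular finite measures on $\mathbb R$, then $\mu([z-r,z+r])/\nu([z-r,z+r])\to0$ as $r\downarrow0$, for $\nu$-almost every $z$ [14, Theorem 2.12].

**(F6)** If $Y_j$ and $c_jY_j+m_j$, with $c_j>0$, both converge in law to nonconstant limits, then the two limit laws are affine images of each other [3, Theorem 14.2].

## Appendix B: Proofs

### B.1 When the Rescaled Superiority Converges

The main tool is the potential
$$U_\psi(s):=\int|z-s|\,\psi(dz).$$
It expresses the law of a difference of quantile functions through $L^1$ norms of differences of CDFs.

**Lemma B.1.** *For measures in $\mathcal P_1$:*

1. $U_{\nu\ominus\mu}(s)=\int|F_\nu(z+s)-F_\mu(z)|\,dz$.
2. $W_1(\nu\ominus\mu,\nu'\ominus\mu')\le W_1(\nu,\nu')+W_1(\mu,\mu')$.
3. *$|U_\psi-U_{\psi'}|\le W_1(\psi,\psi')$. Conversely, if $U_{\psi_j}\to U_\psi$ pointwise, then $W_1(\psi_j,\psi)\to0$.*

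*Proof.* Both sides of (1) equal the $W_1$ distance between $\mu$ and the translate of $\nu$ by $-s$. Part (2) follows by evaluating all four quantile functions at one uniform variable. The inequality in (3) holds because $|\cdot-s|$ is $1$-Lipschitz.

For the converse, potentials are convex, and $U_\psi$ has right derivative $2F_\psi-1$. Pointwise convergence therefore gives $F_{\psi_j}\to F_\psi$ at continuity points of $F_\psi$. Convergence at $s=0$ gives convergence of first absolute moments. Together these imply $W_1$ convergence. ∎

In particular, $\mathsf S$ is $2$-Lipschitz for $W_1$.

Fix $s\in\mathbb R$. For $v\ge0$, define
$$k_v(u):=\mathbf P(vN-s\le u)-\mathbf 1_{\{u\ge0\}}.$$
Then
$$\int k_v=s,\qquad\|k_v\|_1=\mathbf E|vN-s|,\qquad\|k_v-k_{v'}\|_1\le|v-v'|.\tag{B.1}$$
For a signed measure $\Theta$ on $\mathbb R\times[0,\infty)$ with $\|\Theta\|:=\int(1+v)\,|\Theta|(dy\,dv)<\infty$, set
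$$\Lambda_\varepsilon(\Theta):=\frac1\varepsilon\int_{\mathbb R}\Big|\int k_v\Big(\frac{z-y}{\varepsilon}\Big)\,\Theta(dy\,dv)\Big|\,dz.$$
This is a seminorm, and $\Lambda_\varepsilon(\Theta)\le(1+|s|)\|\Theta\|$ for every $\varepsilon>0$.

If $\Theta=\mathrm{law}(Y,\Sigma)$, let $\Psi_\varepsilon(\Theta)$ be the dilation of $\mathrm{law}(Y+\varepsilon\Sigma N)\ominus\mathrm{law}(Y)$ by $1/\varepsilon$. Lemma B.1(1) gives
$$U_{\Psi_\varepsilon(\Theta)}(s)=\Lambda_\varepsilon(\Theta).\tag{B.2}$$

**Lemma B.2.** *Let $\Theta=\sum_j\Theta_j$ be a finite or countable sum of positive measures, with $\|\Theta\|<\infty$.*

1. *If the first marginals of the $\Theta_j$ are carried by sets at mutual distance at least $2R\varepsilon$, then*
$$0\le\sum_j\Lambda_\varepsilon(\Theta_j)-\Lambda_\varepsilon(\Theta)\le2\int\!\!\int_{|u|\ge R}|k_v(u)|\,du\,\Theta(dy\,dv).$$
2. *If these marginals are mutually singular, the same difference tends to $0$ as $\varepsilon\downarrow0$.*
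3. *If the first marginal of $\Theta$ is absolutely continuous with mass $m$, then $\Lambda_\varepsilon(\Theta)\to m|s|$.*
4. *If it is carried by one point, then $\Lambda_\varepsilon(\Theta)=\int\mathbf E|vN-s|\,d\Theta$.*

*Proof.* (1) The lower bound is the triangle inequality. For the upper bound, truncate each $k_v$ to $|u|<R$. The resulting functions of $z$, one for each $j$, are nonzero on disjoint sets, so their $L^1$ norms add. Truncation changes each of $\Lambda_\varepsilon(\Theta)$ and $\sum_j\Lambda_\varepsilon(\Theta_j)$ by at most the displayed double integral.

(2) By inner regularity, we may discard a part of arbitrarily small norm so that finitely many $\Theta_j$ remain, with first marginals on disjoint compact sets. The error is small uniformly in $\varepsilon$. Apply (1) with $R$ proportional to $1/\varepsilon$, and use dominated convergence.

(3) By the last bound in (B.1), we may replace $v$ with a finitely valued approximation, again with uniformly small error. So assume $\Theta=\sum_i\rho_i(y)\,dy\otimes\delta_{v_i}$, a finite sum. The convolution of $\rho_i$ with $\varepsilon^{-1}k_{v_i}(\cdot/\varepsilon)$ converges in $L^1$ to $s\rho_i$, which proves the claim.

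(4) Every $k_v$ is nonnegative on $(-\infty,0)$ and nonpositive on $[0,\infty)$. There is thus no cancellation in the inner integral, and (B.1) applies. ∎

Next we show that one decision acts on the return as conditionally Gaussian noise.

**Lemma B.3.** *In a regular MDP, $W_1\big(\zeta_h,\mathrm{law}(G+\sqrt h\,\Sigma N)\big)=o(\sqrt h)$.*

*Proof.* Put $L=T-t$. For $\lambda\in(0,1]$, solve
$$dX_s=\lambda b^\pi(X_s)\,ds+\sqrt\lambda\,\sigma^\pi(X_s)\,dB_s,\qquad X_0=y,$$
and define
$$G(\lambda,y):=\lambda\int_0^L\gamma^{\lambda s}r(X_s)\,ds+\gamma^{\lambda L}f(X_L).$$
By Brownian scaling, this has the law of the return from $y$ with remaining time $\lambda L$. We take $G=G(1,x)$. Since $1-\sqrt\lambda\le1-\lambda$, Itô's isometry and Gronwall's inequality give
$$\|G(\lambda,y)-G(1,y)\|_2\le C(1+|y|)(1-\lambda),\qquad\|G(1,y)-G(1,y')\|_2\le C|y-y'|.$$
By (F2), the chain rule, and the second bound,
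$$\mathbf E|G(1,x+u)-G-\nabla G\cdot u|=|u|\,\omega(u),$$
where $\omega$ is bounded and $\omega(u)\to0=\omega(0)$ as $u\to0$.

Drive the action process $X^a$, started at $x$, by a Brownian motion $B'$ independent of $B$. By the Markov property, $\zeta_h$ is the law of
$$\int_0^h\gamma^sr(X^a_s)\,ds+\gamma^hG(1-h/L,X^a_h).\tag{B.3}$$
The increment $\Delta=X^a_h-x$ satisfies $\|\Delta-\sigma(x,a)B'_h\|_2=O(h)$. Moreover,
$$\mathbf E[|\Delta|\,\omega(\Delta)]\le\|\Delta\|_2\,\|\omega(\Delta)\|_2=o(\sqrt h).$$
Hence (B.3) differs in $L^1$ from $G+\nabla G\cdot\sigma(x,a)B'_h$ by $o(\sqrt h)$. Given $B$, the last summand has law $\mathcal N(0,h\Sigma^2)$. ∎

*Proof of Theorem 3.1.* Let $\Theta=\mathrm{law}(G,\Sigma)$. By Lemmas B.1(2) and B.3, we may replace $\psi_{h;1/2}$ with $\Psi_{\sqrt h}(\Theta)$.

Split $\Theta$ according to whether $G$ lies in a carrier of the absolutely continuous part of $\eta$, in a carrier of its singular continuous part, or at an individual atom. Call the second piece $\Theta_{\rm sc}$. If $w_{\rm sc}>0$, set $\kappa_h=\Psi_{\sqrt h}(\Theta_{\rm sc}/w_{\rm sc})$.

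By (B.2) and Lemma B.2(2)–(4), the potentials of $\Psi_{\sqrt h}(\Theta)$ and of the mixture in the theorem differ by $o(1)$ at each $s$. Both families have second moments at most $\mathbf E\Sigma^2$, because the quantile coupling is $W_2$-optimal. They are therefore relatively compact in $W_1$. Along any sequence on which both converge, the limits have equal potentials and so coincide. ∎

For Theorem 3.2 we need two lemmas about a nonexplosive solution of (A.1) with arbitrary smooth vector fields.

In both proofs we may assume that the fields are compactly supported. Indeed, multiply them by a common smooth cutoff equal to $1$ on a large open ball. This changes neither the fields and their brackets inside the ball, nor the solution on the event that it stays there until time $L$. These events increase to a set of full probability. The invariance hypothesis below is also preserved, since the new integral curves run along the old ones.

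**Lemma B.4.** *Let $A$ be closed. Suppose that every integral curve of every constant linear combination of $V_0,\dots,V_n$ that meets $A$ lies in $A$. Then $\mathbf 1_A(Z_L)=\mathbf 1_A(z_0)$ almost surely.*

*Proof.* Each $\varphi_k$ in (F3) is a finite composition of flows of such combinations. So $\varphi_k$ and $\varphi_k^{-1}$ map $A$ into itself. Since $A$ is closed, $\varphi$ and $\varphi^{-1}$ do too. ∎

Let $\mathcal V$ be the smallest family of vector fields that contains $V_1,\dots,V_n$ and is closed under $Y\mapsto[V_i,Y]$ for $0\le i\le n$. It is countable.

**Lemma B.5.** *Let $\phi$ be smooth, let $E$ be a Lebesgue-null Borel set, and let $Y\in\mathcal V$. Then $(Y\phi)(Z_L)=0$ almost surely on $\{\phi(Z_L)\in E\}$.*

*Proof.* Put $P^Y_s=J_s^{-1}Y(Z_s)$. Itô's formula gives
$$dP^Y_s=\Big(P_s^{[V_0,Y]}+\frac12\sum_{i\ge1}P_s^{[V_i,[V_i,Y]]}\Big)ds+d\mathsf m_s,\qquad\mathsf m_s=\sum_{i\ge1}\int_0^sP_u^{[V_i,Y]}\,dB^i_u.\tag{B.4}$$
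We claim that almost surely, simultaneously for all vectors $\xi$ and all $Y\in\mathcal V$,
$$\xi\cdot P^Y\equiv0\text{ on }[0,L]\quad\Longrightarrow\quad\xi\cdot P^{[V_i,Y]}\equiv0\text{ on }[0,L]\text{ for }0\le i\le n.\tag{B.5}$$

Along a suitable deterministic sequence of partitions, the matrix quadratic variation sums of $P^Y$ converge almost surely to $\langle\mathsf m\rangle_L$. The hypothesis of (B.5) therefore gives $\xi^\top\langle\mathsf m\rangle_L\xi=0$. By continuity of the integrands, this proves (B.5) for $i\ge1$.

For $i=0$, we first show that $\xi\cdot\mathsf m\equiv0$. The subspaces $\ker\langle\mathsf m\rangle_s$ decrease in $s$, so they are constant on each of finitely many intervals partitioning $[0,L]$. All of them contain $\xi$. For rationals $s_1<s_2$, let $\Pi$ be the orthogonal projection onto $\ker\langle\mathsf m\rangle_{s_1}$, which is known at time $s_1$. The local martingale $\Pi(\mathsf m_s-\mathsf m_{s_1})$ has zero bracket on $[s_1,s_2]$ whenever the kernels at $s_1$ and $s_2$ agree. Almost surely on that event, it vanishes on $[s_1,s_2]$.

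Thus $\xi\cdot\mathsf m$ is constant in the interior of each interval of the partition. By continuity it is zero. The drift in (B.4) is then orthogonal to $\xi$. Its double-bracket terms are orthogonal to $\xi$ by two applications of the case $i\ge1$. This proves (B.5).

Now take $\xi=J_L^\top\nabla\phi(Z_L)$. On $\{\phi(Z_L)\in E\}$, (F4) gives $\xi\cdot P^{V_i}\equiv0$ for $i\ge1$. By (B.5), $\xi\cdot P^Y\equiv0$ for all $Y\in\mathcal V$. At time $L$, this reads $(Y\phi)(Z_L)=0$. ∎

*Proof of Theorem 3.2.* By Theorem 3.1, it suffices to show that $G$ is deterministic or has a density.

Let $\sigma_i$ be the columns of $\sigma^\pi$, and put $\tilde b=b^\pi-\frac12\sum_i(\nabla\sigma_i)\sigma_i$. On points $z=(s,x,y)\in\mathbb R^{n+2}$, define
$$V_0=\partial_s+\tilde b(x)\cdot\nabla_x+\gamma^sr(x)\,\partial_y,\qquad V_i=\sigma_i(x)\cdot\nabla_x.$$
The solution of (A.1) from $z_0=(0,x,0)$ records elapsed time, state, and accumulated reward. The field $V_0$ is complete, because $\tilde b$ is smooth with linear growth.

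Put $L=T-t$. Follow the flow of $V_0$ from $z$ to the unique point of the form $(L,x',y')$, and define $H(z)=y'+\gamma^Lf(x')$. By (F1), $H\in C^M$. By construction,
$$V_0H=0\qquad\text{and}\qquad G=H(Z_L).$$
Consider the closed set
$$A=\{z:\ (V_{i_1}\cdots V_{i_k}H)(z)=0\text{ for all }k\ge1\text{ and }i_1,\dots,i_k\in\{0,\dots,n\}\}.$$
Restrict any $V_{i_1}\cdots V_{i_k}H$ to an integral curve of a constant combination of the $V_i$ through a point of $A$. The restriction is $C^M$ and vanishes to infinite order at that point. By quasianalyticity, it vanishes identically. Hence $A$ satisfies the hypothesis of Lemma B.4. So does $A\cap\{H=H(z_0)\}$, since $H$ is constant along these curves.

**Case 1: $z_0\in A$.** Lemma B.4 gives $G=H(z_0)$ almost surely.

**Case 2: $z_0\notin A$.** Lemma B.4 gives $\mathbf P(Z_L\in A)=0$. Let $E$ be a Lebesgue-null Borel set. Apply Lemma B.5 first to $H$ and $E$, and then repeatedly with the null set $\{0\}$. Almost surely on $\{G\in E\}$, we obtain
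$$(Y_k\cdots Y_1H)(Z_L)=0\qquad\text{for all }k\ge1\text{ and }Y_1,\dots,Y_k\in\mathcal V.$$
The linear span of these functions contains every $V_iH$ and is closed under $V_1,\dots,V_n$. It is also closed under $V_0$, because $V_0H=0$ gives
$$V_0Y_k\cdots Y_1H=\sum_{l=1}^kY_k\cdots[V_0,Y_l]\cdots Y_1H.$$
Thus $Z_L\in A$ almost surely on $\{G\in E\}$. It follows that $\mathbf P(G\in E)=0$. ∎

### B.2 Universal Superiority Distributions

The superiority in $\mathcal E_g$ does not depend on $x_2$, so we take $x_2=0$. We write $X=x_1+\sqrt{T-t}\,N$, so that $\eta=\mathrm{law}(g(X))$.

For a measure $\mu$ on $\mathbb R$, abbreviate $\Lambda_\varepsilon(\mu\otimes\delta_1)$ to $\Lambda_\varepsilon(\mu)$. By (B.2), for every integrable $Y$ and every constant $c$,
$$\Lambda_\varepsilon(\mathrm{law}(Y))=U_{\mathsf S(\mathrm{law}((Y-c)/\varepsilon))}(s).\tag{B.6}$$
Note also that $\psi_{h;1/2}=\mathsf S(\mathrm{law}(g(X)/\sqrt h))\in\mathcal K$. By optimality of the quantile coupling, every element of $\mathcal K$ has $p$th absolute moment at most $\mathbf E|N|^p$. Hence $\mathcal K$ is compact.

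We prove Theorem 4.4 first, since it supplies the density statement in Proposition 4.1.

*Proof of Theorem 4.4.* Let $(\phi_j)$ be a sequence of real $1$-periodic trigonometric polynomials with rational coefficients, in which each such polynomial occurs infinitely often. By inserting copies of zero, arrange that $\phi_j$, $\phi_j'$, and $\phi_j''$ are bounded in absolute value by $j$. Set
$$n_j=2^{(j!)^2},\qquad\alpha_j=n_j^{-1/j},\qquad\Xi_j(z)=\sum_{i\le j}\alpha_i\phi_i(n_iz),\qquad\Gamma_j(z)=\int_0^ze^{\Xi_j}.$$
Since $\alpha_{j+1}=n_j^{-(j+1)}$, the series converges uniformly, and $\|\Xi_\infty-\Xi_j\|_\infty=O(n_j^{-j})$. The maps $g_j=\Gamma_j^{-1}$, for $j\le\infty$, are $C^1$ and uniformly bi-Lipschitz. We take $g=g_\infty$.

Let $\eta_j=\mathrm{law}(g_j(X))$. From $|g(u)-g_j(u)|\le C|u|n_j^{-j}$, we get
$$W_1(\eta,\eta_j)=O(n_j^{-j}).\tag{B.7}$$
If $p_X$ is the density of $X$, then $\eta_j$ has density $\rho_j=e^{\Xi_j}\,p_X\circ\Gamma_j$. These densities have uniformly Gaussian tails and converge in $L^1$ to $\rho_\infty$. Differentiation gives
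$$\frac{\rho_j'(z)}{\rho_j(z)}=\alpha_jn_j\phi_j'(n_jz)+O(n_{j-1}+|z|),\qquad\|\rho_j'\|_1=O(n_j),\qquad\|\rho_j''\|_1=O(n_j^2).\tag{B.8}$$

Fix $q\in(1/2,1)$. Define $h_j$ and $\lambda_j$ by
$$\lambda_j=h_j^q=\tfrac12\alpha_jn_jh_j.$$
Then $h_j=n_j^{-1/(1-q)+o(1)}$, and $1/(1-q)>2$. Therefore
$$\sqrt{h_j}\,n_j/\alpha_j\to0,\qquad n_j^{-j}=o(\lambda_j),\qquad n_{j-1}=o(\alpha_jn_j).\tag{B.9}$$
By Lemma B.1, (B.7), and (B.9),
$$U_{\psi_{h_j;q}}(s)=\frac1{\lambda_j}\int\Big|\mathbf EF_{\eta_j}\big(z+\lambda_js+\sqrt{h_j}N\big)-F_{\eta_j}(z)\Big|\,dz+o(1).$$

By Taylor's formula with integral remainder, the expression inside the absolute value equals $\lambda_js\rho_j+\frac12h_j\rho_j'$, up to an error of $L^1$ norm $O(\lambda_j^2n_j+h_j^{3/2}n_j^2)$. This error is $o(\lambda_j)$, by (B.9) and $\lambda_j\le\sqrt{h_j}$. With (B.8), we obtain
$$U_{\psi_{h_j;q}}(s)=\int|s+\phi_j'(n_jz)|\,\rho_j(z)\,dz+o(1).$$

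Restrict to the indices at which $\phi_j$ equals a fixed $\phi$. Since $\rho_j\to\rho_\infty$ in $L^1$, periodic averaging shows that the right side converges to $\int_0^1|s+\phi'(u)|\,du$. By Lemma B.1(3),
$$(-\phi')_\#\,\mathcal U(0,1)\in\mathrm{Lim}_q.$$
The functions $-\phi'$ are dense among mean-zero functions in $L^1(0,1)$. In particular, they approximate $F_\nu^{-1}$ for each centered $\nu\in\mathcal P_1$. As $\mathrm{Lim}_q$ is closed, it contains every such $\nu$. It contains nothing else, because each $\psi_{h;q}$ is centered.

It remains to exclude the other exponents in an arbitrary $\mathcal E_g$. For $q\le1/2$, all limits have second moment at most $1$. For $q\ge1$, let $d(h)=W_1(\eta*\mathcal N(0,h),\eta)$. This function is subadditive and bounded by $\sqrt h$, so
$$0<d(1)\le d(h)/h+\sqrt h.$$
Hence $\liminf_{h\downarrow0}d(h)/h>0$, and $\delta_0\notin\mathrm{Lim}_q$. ∎

*Proof of Proposition 4.1.* (1) Compactness was shown above. The Gaussian laws belong to $\mathcal K$ because
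$$\mathsf S(\mathcal N(0,v^2))=\mathcal N\big(0,(\sqrt{1+v^2}-v)^2\big).$$
For convexity, take compactly supported $\mu,\mu'$, and let $\mu'_R$ be the translate of $\mu'$ by $R$. Lemmas B.2(1) and B.1(3) show that, for $\lambda\in[0,1]$,
$$\mathsf S(\lambda\mu+(1-\lambda)\mu'_R)\to\lambda\mathsf S(\mu)+(1-\lambda)\mathsf S(\mu')\qquad\text{as }R\to\infty.$$
Convexity follows by continuity of $\mathsf S$. The density statement follows from Theorem 4.4, since $\psi_{h;q}$ is a dilation of $\psi_{h;1/2}\in\mathcal K$.

(2) Write $\eta=\eta_{\rm a}+\eta_{\rm s}$ for the absolutely continuous and singular parts. Lemma B.2(2)–(3) gives
$$U_{\psi_{h;1/2}}(s)=(1-w)|s|+\Lambda_{\sqrt h}(\eta_{\rm s})+o(1).\tag{B.10}$$
By (B.6), the middle term is $wU_{\kappa_h}(s)$ for some $\kappa_h\in\mathcal K$ independent of $s$. Compactness of $\mathcal K$ completes the proof. ∎

The main construction uses non-quasianalyticity only through the following classical device [7, §1.3].

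**Lemma B.6.** *If $M$ is not quasianalytic and $\ell>0$, there is a smooth $\theta$ with $\|\theta\|_M<\infty$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[\ell,\infty)$, and has $\theta'>0$ on $(0,\ell)$.*

*Proof.* Choose $\beta_k>0$ with $\sum_k\beta_k=\ell$ and $\beta_k=2M_{k-1}/(kM_k)$ for all large $k$. Let $\theta$ be the CDF of a sum of independent uniform variables on the intervals $[0,\beta_k]$. The derivative of the $i$th uniform density is a signed measure of total variation $2/\beta_i$. Placing one derivative on each of the first $k$ convolution factors gives
$$\|\theta^{(k)}\|_\infty\le\prod_{i\le k}\frac2{\beta_i}\le Ck!M_k.$$
The density $\theta'$ is log-concave with support $[0,\ell]$, so it is positive in the interior. ∎

*Proof of Theorem 4.2.*

**Step 1: Construction.** A *list* is a tuple $c=(c_1,\dots,c_m)$ of distinct nonzero rationals, with $m\ge2$. The measures $\mu_c=\frac1m\sum_i\delta_{c_i}$ are dense in $\mathcal P_1$. Choose a sequence of lists $c^{(j)}$, of lengths $m_j$, in which every list occurs infinitely often.

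Let $\mathcal I_0=\{[0,1]\}$. Divide each $I\in\mathcal I_{j-1}$ into $m_j+1$ equal gaps alternating with $m_j$ equal closed children $I_1,\dots,I_{m_j}$. The gaps together occupy the fraction $2^{-j}\delta$ of $I$. The children form $\mathcal I_j$ and have a common length $\ell_j\le2^{-j}$. Set
$$K=\bigcap_j\bigcup_{I\in\mathcal I_j}I.$$
The intervals of one generation meet $K$ in sets of equal measure, and $|I\cap K|\ge(1-\delta)|I|$.

Define a $1$-periodic function $e_j$ as follows. On $[0,1]$, it vanishes outside the interiors of the intervals in $\mathcal I_{j-1}$. It equals $c^{(j)}_i$ on each child $I_i$. Across each gap, it joins the two neighboring values using an affine image of the step in Lemma B.6. These values differ, so $e_j'\ne0$ in the interior of each gap of generation $j$. Also $\|e_j\|_M<\infty$.

Start with $g_0=0$, $\varepsilon_0=\delta$, and $\Delta_0=1$. Choose $\varepsilon_j>0$ so that
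$$\varepsilon_j(1+\|e_j\|_M)\le4^{-j}\ell_{j-1}\min\{\varepsilon_{j-1},\Delta_{j-1}\},\tag{B.11}$$
and put $g_j=g_{j-1}+\varepsilon_je_j$. The function $g_j$ is constant on each interval in $\mathcal I_j$. These constants are distinct: for siblings by the definition of a list, and otherwise by (B.11). Let $\Delta_j>0$ be their minimum separation.

Set $g=\lim_jg_j$ and $R_j=1/\ell_{j-1}$. By (B.11),
$$\|g\|_M\le\delta,\qquad\|g-g_j\|_\infty\le4^{-j}\varepsilon_j.\tag{B.12}$$
Likewise, $\|g-g_{j-1}\|_\infty\le\Delta_{j-1}/4$ and $R_j\varepsilon_j\le\Delta_{j-1}/4$. Therefore
$$\mathrm{dist}(g(I),g(I'))\ge2R_j\varepsilon_j\qquad\text{for distinct }I,I'\in\mathcal I_{j-1}.\tag{B.13}$$
In particular, $g$ is injective on $K$. Every $e_j'$ vanishes on $K$, so $g'=0$ there. Inside a gap of generation $j$, we have $g'=\varepsilon_je_j'\ne0$.

**Step 2: The return distribution.** Fix $(t,x)$, and let $\rho$ be the density of $X\bmod1$. It is continuous and positive on $[0,1]$. Since a Gaussian density is unimodal, $\rho\le1+(T-t)^{-1/2}$.

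The measure $\eta_{\rm a}=g_\#(\rho\mathbf 1_{[0,1]\setminus K}\,du)$ is absolutely continuous, because $g'\ne0$ inside the gaps. The measure $\eta_{\rm s}=g_\#(\rho\mathbf 1_K\,du)$ is singular, because $g(K)$ is Lebesgue-null by Sard's theorem. It has no atoms, because $g$ is injective on $K$. Its mass $w=\int_K\rho$ is positive and satisfies the stated bound.

Write $w_I=\int_{I\cap K}\rho$. Positivity and uniform continuity of $\rho$ give, uniformly over $I\in\mathcal I_{j-1}$ and its children,
$$w_I\ge\frac{(1-\delta)\min\rho}{R_j},\qquad\frac{m_jw_{I_i}}{w_I}\to1\quad\text{as }j\to\infty.\tag{B.14}$$

**Step 3: Every limit occurs.** Fix a list $c$, and let $j\to\infty$ along the indices with $c^{(j)}=c$. For $I\in\mathcal I_{j-1}$, let $\eta_I$ be the law of $g(X)$ given $X\bmod1\in I\cap K$. By (B.13) and Lemma B.2(1),
$$\Lambda_{\varepsilon_j}(\eta_{\rm s})=\sum_{I\in\mathcal I_{j-1}}w_I\Lambda_{\varepsilon_j}(\eta_I)+o(1).$$
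On $I_i$, the function $(g-g_{j-1})/\varepsilon_j$ is within $4^{-j}$ of $c_i$, by (B.12). By (B.14), its conditional law on $I\cap K$ converges to $\mu_c$ in $W_1$, uniformly in $I$. Since $g_{j-1}$ is constant on $I$, (B.6) and the Lipschitz continuity of $\mathsf S$ give
$$\Lambda_{\varepsilon_j}(\eta_{\rm s})\to wU_{\mathsf S(\mu_c)}(s).$$
Now (B.10) and Lemma B.1(3) show that
$$\psi_{\varepsilon_j^2;1/2}\to(1-w)\delta_0+w\mathsf S(\mu_c).$$
The laws $\mathsf S(\mu_c)$ are dense in $\mathcal K$, and $\mathrm{Lim}_{1/2}$ is closed. With Proposition 4.1(2), this proves part 1.

**Step 4: No normalization converges.** By part 1 and Proposition 4.1(1), both
$$(1-w)\delta_0+w\,\mathcal N(0,1)\qquad\text{and}\qquad\big(1-\tfrac w2\big)\delta_0+\tfrac w2\,\mathcal N(0,1)$$
belong to $\mathrm{Lim}_{1/2}$. If some normalization had a nondegenerate limit, (F6) would make these two laws affine images of each other. Their atomic masses differ, so they are not. This proves part 2.

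**Step 5: Quantile preferences reverse.** For $u\in K$, let $d_j(u)$ be the index of the generation-$j$ child containing $u$. Under normalized Lebesgue measure on $K$, these indices are independent and uniform. By the Borel–Cantelli lemma and (F5), $\eta_{\rm s}$-almost every $z=g(u)$, with $u\in K$, has both of the following properties.

- For every $m\ge2$, among the indices with $c^{(j)}=(1/m,2/m,\dots,1)$, each of $d_j(u)=1$ and $d_j(u)=m$ occurs infinitely often.
- As $r\downarrow0$, we have $\eta_{\rm a}([z-r,z+r])=o\big(\eta_{\rm s}([z-r,z+r])\big)$.

The levels $\tau$ for which $z=F_\eta^{-1}(\tau)$ is such a point form a set of measure $w$. Fix one. Since $\eta$ has no atoms, $F_\eta(z)=\tau$.

Fix $s\in\mathbb R$, put $h_j=\varepsilon_j^2$, and let $I\in\mathcal I_{j-1}$ contain $u$. Then
$$F_{\zeta_{h_j}}(z+\varepsilon_js)-\tau=\int k_1\Big(\frac{z-y}{\varepsilon_j}\Big)\,\eta(dy).$$
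Outside the window $|y-z|\le R_j\varepsilon_j$, the integrand has absolute value at most $\Phi(|s|-R_j)$, which is $o(w_I)$ by (B.14). Inside the window, all singular mass comes from $I$, by (B.13). The absolutely continuous mass there is consequently $o(w_I)$. Since $|k_1|\le1$,
$$F_{\zeta_{h_j}}(z+\varepsilon_js)-\tau=\int_{I\cap K}k_1\Big(\frac{z-g(u')}{\varepsilon_j}\Big)\rho(u')\,du'+o(w_I).\tag{B.15}$$

Choose $m$ with $(m-1)\Phi(-|s|-2)>1$, and consider large $j$ with $c^{(j)}=(1/m,\dots,1)$.

Suppose $d_j(u)=1$. On the other $m-1$ children, the argument of $k_1$ lies in $[-2,0)$, so $k_1\ge\Phi(-|s|-2)$. On the first child, $k_1\ge-1$. By (B.14), the expression (B.15) is at least
$$w_I\Big(\frac{(m-1)\Phi(-|s|-2)-1}{m}+o(1)\Big)>0.$$
Hence $D_{h_j}(\tau)\le s\sqrt{h_j}$.

Suppose instead that $d_j(u)=m$. On the other children, the argument lies in $(0,2]$, so $k_1\le-\Phi(-|s|-2)$. On the last child, $k_1\le1$. Now (B.15) is negative, and $D_{h_j}(\tau)\ge s\sqrt{h_j}$.

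Both cases occur infinitely often, for every $s\in\mathbb R$. This proves part 3. ∎

*Proof of Corollary 4.3.* Statement 1 implies statement 2 by Theorem 3.2, and statement 2 implies statement 3. If statement 1 fails, the MDP of Theorem 4.2 is of class $C^M$, and its rescaled superiority for action $1$ converges at no $(t,x)$. So statement 3 fails. ∎
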